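\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\T}{\textnormal{T}}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Complexity of the spectral norm and nuclear norm of tensors\\ in arbitrary formats}
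\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral norm and the nuclear norm are easy to compute for matrices and NP-hard for tensors. Hu, Jiang and Li asked where the transition lies, and showed that both norms are tractable when the order and all but two dimensions are fixed. We locate the transition among all formats. Under a nonuniform exponential time hypothesis, either norm can be computed in polynomial time on a set of formats if and only if the number of singular vector tuples of a generic tensor is polynomial in the number $N$ of entries. The same condition characterizes the existence of a fully polynomial-time approximation scheme. Our algorithm is deterministic and polynomial in these two numbers in every format. It is optimal up to a constant in the exponent for a wide range of formats, including all those with equal dimensions and order at least four. In particular, both norms of a $2\times2\times\dots\times2$ tensor, and hence the geometric measure of entanglement of a multiqubit state, have complexity $N^{\Theta(\log\log N)}$. Under the gap exponential time hypothesis, the spectral norm of such a tensor cannot even be approximated within a factor $N^{o(1)}$ in polynomial time, although every factor $N^\delta$ is attainable.
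\end{abstract}

\section{Introduction}\label{sec:introduction}

Many problems that are routine for matrices become NP-hard for tensors of order three~\cite{HL13}. Such a statement concerns all tensors of a given order at once. The tensors met in an application usually have a particular shape: a few large slices, or many short modes, or something in between. One would like to read the difficulty of a problem from that shape. This paper does so for the spectral norm and the nuclear norm.

A \emph{format} is a tuple $\bn=(n_1,\dots,n_d)$ with $d\ge3$ and $2\le n_1\le\dots\le n_d$. A tensor $\TT\in\K^{n_1\times\dots\times n_d}$, where $\K$ is $\R$ or $\C$, is given by the list of its $N=n_1n_2\cdots n_d$ entries. Its spectral norm and nuclear norm are
$$
\|\TT\|_\sigma=\max\left\{|\langle\TT,\bx_1\otimes\dots\otimes\bx_d\rangle|:\bx_i\in\K^{n_i},\ \|\bx_i\|=1\right\},
\qquad
\|\TT\|_*=\max_{\|\mathcal Z\|_\sigma\le1}|\langle\TT,\mathcal Z\rangle|.
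$$
The spectral norm determines the error of the best rank-one approximation. Over $\C$ it also determines the geometric measure of entanglement of a pure state~\cite{WG03}. The nuclear norm is the usual convex substitute for the rank. Both are NP-hard for $d=3$~\cite{HLZ10,HL13,FL18}.

Hu, Jiang and Li~\cite{HJL22} asked where exactly these problems turn from easy to hard. Using Barvinok's algorithm for a fixed number of quadratic equations~\cite{B93}, they computed both norms in polynomial time when $n_1\cdots n_{d-2}$ is fixed. They also asserted that this condition is necessary, and that NP-hardness sets in as soon as $d$ or $n_{d-2}$ is allowed to grow. The reductions cited above do not establish this for a prescribed set of formats. For example, they say nothing about $2\times2\times\dots\times2$ tensors, the most common case in quantum information.

We show that the answer is governed by the multinomial coefficient
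\begin{equation}\label{eq:mu}
\mu=\mu(\bn):=\frac{(m_1+\dots+m_{d-1})!}{m_1!\,m_2!\cdots m_{d-1}!},\qquad m_i:=n_i-1,
\end{equation}
in which the largest dimension is left out. Up to polynomial changes, $N\mu$ agrees with $N$ times the number of singular vector tuples of a generic tensor, which was determined by Friedland and Ottaviani~\cite{FO14}. We compute both norms to accuracy $\epsilon$ in time polynomial in $\mu$, the input length and $\log\frac1\epsilon$ (Theorem~\ref{thm:upper}). Conversely, assume the nonuniform exponential time hypothesis (ETH) stated in Section~\ref{sec:lower}. Then on \emph{any} set of formats where $\mu$ is not polynomially bounded in $N$, neither norm has even a fully polynomial-time approximation scheme (FPTAS); see Theorem~\ref{thm:dichotomy}.

This proves the criterion proposed in~\cite{HJL22}, under the same hypothesis, whenever the largest dimension is at most the product of the others. The assertion about NP-hardness, however, fails unless NP has quasi-polynomial algorithms. For $2\times\dots\times2$ tensors one has $\mu=(d-1)!$, and under the ordinary ETH the complexity is $N^{\Theta(\log\log N)}$ (Corollary~\ref{thm:binary}). More generally, we obtain a lower bound $\mu^{\Omega(1)}$, up to a polynomial in $N$, whenever $n_d\ge n_{d-2}^3$ or $m_{d-2}=O(m_1+\dots+m_{d-3})$. For the remaining formats, such as $n\times n\times n$, our lower bound is superpolynomial but need not match the algorithm.

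For particular formats, upper bounds like ours follow from general real algebraic methods. Renegar's algorithm~\cite{R92} gives $d^{O(n_1+\dots+n_d)}$, which agrees with ours when all dimensions are equal. The algorithm of Grigoriev and Pasechnik~\cite{GP05}, applied to the system in~\cite{HJL22}, gives $n^{O(\ell)}$ for $\ell\times n\times n$ tensors. Friedland and Wang~\cite{FW20} enumerate critical points to treat symmetric tensors of fixed dimension. The dichotomy needs a single bound valid in all formats, which we obtain from Macaulay matrices and an explicit perturbation. On the side of lower bounds, results for fixed order are known under ETH~\cite{HM13,SWZ19} and under an average-case conjecture~\cite{THZ26}. Our main new tool is a system of multilinear equations that stores $\Omega(d\log d)$ independent bits in $d$ vectors of dimension two. It uses permutations, as do the slightly superexponential lower bounds of Lokshtanov, Marx and Saurabh~\cite{LMS18} for combinatorial problems.

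We fix notation and present the algorithm in Section~\ref{sec:upper}. The lower bounds and the phase transition are proved in Section~\ref{sec:lower}. Section~\ref{sec:approx} treats large approximation factors for tensors with many short modes, and Section~\ref{sec:conclusion} lists what remains open.

\section{Computation in arbitrary formats}\label{sec:upper}

Vectors, matrices and tensors are written in boldface, capital and calligraphic letters, respectively. A norm without a subscript is the Euclidean norm, and logarithms have base two. Input entries have rational real and imaginary parts, and $L\ge N$ is the input length. \emph{Polynomial time} means an absolute error $\epsilon<1$ in time polynomial in $L$ and $\log\frac1\epsilon$. An \emph{FPTAS} achieves a relative error $\epsilon$ in time polynomial in $L$ and $\frac1\epsilon$. All results hold for both choices of $\K$.

Let $\phi(a,b)=\binom{a+b}{b}=\prod_{j=1}^b(1+a/j)$. This function is symmetric and nondecreasing, and
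\begin{equation}\label{eq:phi}
\phi(a+a',b)\le\phi(a,b)\,\phi(a',b),\qquad (1+a/b)^b\le\phi(a,b)\le(1+a)^b.
\end{equation}
Put $s=m_1+\dots+m_{d-2}$ and $M=s+m_{d-1}$. Writing~\eqref{eq:mu} as a product of binomial coefficients gives
\begin{equation}\label{eq:factor}
\mu=\prod_{i=1}^{d-2}\phi_i,\qquad \phi_i:=\phi(m_{i+1}+\dots+m_{d-1},\,m_i)\ge(d-i)^{m_i}.
\end{equation}
In the opposite order we have $\mu=\prod_{i=1}^{d-1}\phi(m_1+\dots+m_{i-1},m_i)$. Consequently
\begin{equation}\label{eq:mubounds}
\prod_{i=1}^{d-1}\phi(M-m_i,m_i)\le\mu^2,\qquad 2^s\le\mu,\qquad M\le\phi(m_{d-1},s)\le\mu.
\end{equation}

\subsection{The number of singular vector tuples}

Let $\sv(\bn)$ be the number of singular vector tuples of a generic complex tensor of format $\bn$. By~\cite[Theorem 1]{FO14}, it is the coefficient of $\prod_it_i^{m_i}$ in
$$
\prod_{i=1}^d\ \sum_{j=0}^{m_i}\hat t_i^{\,j}\,t_i^{m_i-j},\qquad\mbox{where }\hat t_i=\sum_{l\ne i}t_l.
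$$

\begin{proposition}\label{thm:sv}
For every format, $\mu/n_d\le\sv(\bn)\le N\mu^3$.
\end{proposition}
\begin{proof}
The coefficient counts tuples of words $(w_1,\dots,w_d)$ over $\{1,\dots,d\}$ such that $w_i$ has length $j_i\le m_i$, the letter $i$ does not occur in $w_i$, and the letter $i$ occurs $j_i$ times in total.

There are $N$ choices for the lengths. The positions of the letter $d$ in $w_1,\dots,w_{d-2}$ can be chosen in at most $2^s\le\mu$ ways. All but at most $s$ letters of $w_{d-1}$ equal $d$, which leaves at most $\sum_{j\le s}\binom{m_{d-1}}{j}\le\phi(m_{d-1},s)\le\mu$ choices there. The letters other than $d$ can then be arranged in at most $\mu$ ways. This proves the upper bound.

For the lower bound, take a uniformly random word with $m_i$ letters $i$ for each $i<d$, and cut it into segments of lengths $m_1,\dots,m_{d-1}$. Call an occurrence of $i$ in the $i$th segment fixed. The expected number of fixed letters is $\sum_{i<d}m_i^2/M\le m_d$. By Markov's inequality, at least $\mu/n_d$ words have at most $m_d$ fixed letters. In such a word, replace the fixed letters by $d$ and list the removed letters in $w_d$. This is an injection into the tuples being counted.
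\end{proof}

\subsection{Two lemmas on multihomogeneous forms}

Let $X=\PP^{p_1-1}\times\dots\times\PP^{p_k-1}$, with all $p_i\ge2$, over a field of characteristic zero. Let $S_\delta$ be the space of forms of multidegree $\delta$. Zeros are taken over an algebraically closed extension. The first lemma is a version of the multihomogeneous Macaulay bound; compare~\cite{BFT18}.

\begin{lemma}\label{thm:macaulay}
Let forms $f_1,\dots,f_e$ of multidegrees $\delta_1,\dots,\delta_e$ generate an ideal $I$ and define a finite, possibly empty, subscheme $Z\subset X$. If $\delta\ge\sum_j\delta_j-(p_1-1,\dots,p_k-1)$ componentwise, then restriction gives an isomorphism $S_\delta/I_\delta\cong H^0(Z,\OO_Z(\delta))$.
\end{lemma}
\begin{proof}
Twist the Koszul complex of $f_1,\dots,f_e$ by $\delta$. Its terms are sums of line bundles whose degree on the $i$th factor is at least $-(p_i-1)$. By the K\"unneth formula, they have no higher cohomology. The homology sheaves of the complex are supported on the finite set $Z$, so they have no higher cohomology either. Therefore taking global sections commutes with taking homology. At the last term of the complex this is the assertion.
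\end{proof}

Call a form $F$ of positive multidegree \emph{smooth} if its partial derivatives have no common zero on $X$. Take $\delta\ge0$ as in Lemma~\ref{thm:macaulay} for these derivatives. The \emph{Macaulay matrix} of $F$ represents the map $(g_j)\mapsto\sum_jg_j\,\partial F/\partial x_j$ into $S_\delta$, and its entries are linear in $F$. It has full row rank if and only if $F$ is smooth. One direction is the lemma with $Z$ empty. The other holds because no point of $X$ is a zero of all of $S_\delta$.

To avoid randomization we need one explicit smooth form. We use the standard device of weighting monomials according to a regular triangulation~\cite{GKZ94}. Number the variables $x_1,\dots,x_v$ block by block. For an exponent vector $\alpha$, let $z_a=\alpha_1+\dots+\alpha_a$ for $0\le a\le v$, and put $\omega(\alpha)=\sum_{0\le a<b\le v}(z_b-z_a)^2$.

\begin{lemma}\label{thm:smooth}
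Let $G_t=\sum_\alpha t^{\omega(\alpha)}x^\alpha$, summed over all monomials of a given positive multidegree. Over the field of complex Puiseux series in $t$, the forms $x_j\,\partial G_t/\partial x_j$ for $1\le j\le v$ have no common zero on $X$.
\end{lemma}
\begin{proof}
At a common zero $x$ we have the vector identity $\sum_\alpha t^{\omega(\alpha)}x^\alpha\,\alpha=0$. On the nonempty set $A=\{\alpha:x^\alpha\ne0\}$, the order in $t$ of $t^{\omega(\alpha)}x^\alpha$ is $\omega(\alpha)$ plus a linear function of $\alpha$. Let $A_0$ be the set where this order is least. The lowest terms of the identity show that $A_0$ is linearly dependent.

Take two members of $A_0$, with partial sum sequences $z$ and $z'$. Let $z^+$ and $z^-$ be $(z+z')/2$ rounded up and down. These sequences are nondecreasing, have the required values at the ends of the blocks, and increase only where $z$ or $z'$ does. So they correspond to members of $A$, and $z^++z^-=z+z'$.

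For $a<b$, the integers $z^+_b-z^+_a$ and $z^-_b-z^-_a$ differ by at most one and have the same sum as $z_b-z_a$ and $z'_b-z'_a$. The first pair therefore has a sum of squares no larger than the second, and strictly smaller if the second pair differs by two or more. By minimality this never happens. Since $z_0=z_0'=0$, either $z-z'$ or $z'-z$ is a $0/1$ vector.

Thus the sequences from $A_0$ form a chain whose consecutive differences have disjoint supports, and $A_0$ is affinely independent. All its members have the same positive coordinate sum, so it is linearly independent. This is a contradiction.
\end{proof}

\subsection{The algorithm}

Let $k=d-1$ and identify $\K^{n_i}$ with $\R^{p_i}$, where $p_i$ is $n_i$ or $2n_i$. The forms
$$
Q=\|\TT(\bx_1,\dots,\bx_k,\bullet)\|^2,\qquad E=\|\bx_1\|^2\cdots\|\bx_k\|^2
$$
have rational coefficients and multidegree $(2,\dots,2)$. The maximum of $Q/E$ over the real points of $X$ is $\|\TT\|_\sigma^2$. The critical points of $Q/E$ need not be isolated, so we perturb both forms. Add a block of two variables $(w_0,w_1)$, take $G_t$ of multidegree $(1,2,\dots,2)$ on $\PP^1\times X$, and define $F$, $E'$ and $Q'$ by
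\begin{equation}\label{eq:perturb}
F=w_0E+w_1Q+\eta\,G_t=w_0E'+w_1Q'.
\end{equation}

\begin{lemma}\label{thm:finite}
Let $\eta$ and $t$ be rational numbers such that $F$ and $E'$ are smooth and $E'>0$ on the real points of $X$. Let $Z\subset\PP^1\times X$ be defined by the partial derivatives of $F$ with respect to $\bx_1,\dots,\bx_k$. Then $w_1E'$ has no zero on $Z$, and $Z$ is finite. Moreover, the maximum $\lambda$ of $Q'/E'$ over the real points of $X$ equals its maximum over the real points of $Z$.
\end{lemma}
\begin{proof}
A point of $Z$ with $w_1=0$ would give a singular point of $E'$. By Euler's identity, $F=0$ on $Z$. So at a point of $Z$ with $E'=0$ we would also have $Q'=0$, and all partial derivatives of $F$ would vanish. Hence the projective scheme $Z$ lies in the affine variety $\{w_1E'\ne0\}$, and it is finite. A real maximizer of $Q'/E'$ satisfies $\nabla Q'=\lambda\nabla E'$, so it gives a real point of $Z$ with $(w_0,w_1)=(-\lambda,1)$. Conversely, real points of $Z$ project to real points of $X$.
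\end{proof}

With $v=p_1+\dots+p_k$, put
$$
\delta=\bigl(v,\ 2(v-p_1)+5,\ \dots,\ 2(v-p_k)+5\bigr),\qquad \delta^+=\delta+(1,2,\dots,2).
$$
Both multidegrees satisfy the inequality of Lemma~\ref{thm:macaulay} for the $v+2$ partial derivatives of $F$, and hence for the equations of $Z$. Without its first entry, $\delta$ also serves for the derivatives of $E'$. The essential point is that the degree in a block depends only on the sizes of the \emph{other} blocks. Since $p_i-1\le3m_i$ and $2(v-p_i)+7\le15(M-m_i)$, it follows from~\eqref{eq:phi} and~\eqref{eq:mubounds} that
\begin{equation}\label{eq:size}
D:=\dim S_{\delta^+}\le(v+2)\prod_{i=1}^k\phi(M-m_i,m_i)^{45}\le(4M+2)\,\mu^{90}=\mu^{O(1)}.
\end{equation}
Let $D'=2D\max_\alpha\omega(\alpha)$, which is also $\mu^{O(1)}$.

\begin{algorithm}\label{alg:main} Computing $\|\TT\|_\sigma$ within an error $\epsilon$
\begin{enumerate}
\item[1] Let $\theta=\epsilon^2/(8+8\|\TT\|^2)$. Choose a rational $\eta_0>0$ such that the coefficients of $(D'+1)\eta_0G_{D'+1}$ sum to $\theta$. Find $t$ and $\eta/\eta_0$ in $\{1,\dots,D'+1\}$ for which $F$ and $E'$ in~\eqref{eq:perturb} are smooth.
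\item[2] Compute the $\Q$-algebra $\mathscr A=H^0(Z,\OO_Z)$ and its element $Q'/E'$.
\item[3] Find the largest value $\lambda$ of $Q'/E'$ at a real point of $Z$ within $\epsilon^2/4$ by bisection. Replace a negative estimate by zero, and output its square root within $\epsilon/4$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
The spectral norm and the nuclear norm of a tensor of any format can be computed within an error $\epsilon$ in deterministic time polynomial in $\mu$, $L$ and $\log\frac1\epsilon$. The polynomial does not depend on the format.
\end{theorem}
\begin{proof}
We verify the three steps of Algorithm~\ref{alg:main}.

By Lemma~\ref{thm:smooth}, $G_t$ is smooth over $\Q(t)$. So is its restriction to $(w_0,w_1)=(1,0)$, because by Euler's identity a singular point of the restriction would be a common zero of the forms in that lemma. Choose a nonzero maximal minor in each of their two Macaulay matrices. These are the leading coefficients in $\eta$ of the corresponding minors for $F$ and $E'$. The product of the latter minors is thus a nonzero polynomial of degree at most $D'$ in each of $\eta$ and $t$. It is nonzero somewhere on the grid in Step~1, and a suitable grid point is recognized by two rank computations. On the product of the unit spheres, $|E'-1|\le\theta$ and $|Q'-Q|\le\theta$. Hence Lemma~\ref{thm:finite} applies, and
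$$
\left|\lambda-\|\TT\|_\sigma^2\right|\le2\theta(1+\|\TT\|^2)=\epsilon^2/4.
$$

For Step~2, let $I$ be the ideal generated by the equations of $Z$. Line bundles on a finite scheme are trivial. So by Lemma~\ref{thm:macaulay}, the spaces $V=S_\delta/I_\delta$ and $V^+=S_{\delta^+}/I_{\delta^+}$ are free $\mathscr A$-modules of rank one. For a form $f$ of multidegree $(1,2,\dots,2)$, compute the matrix $U_f$ of multiplication by $f$ from $V$ to $V^+$. The matrix $U_{w_1E'}$ is invertible, and $U_{w_1E'}^{-1}U_f$ represents $f/(w_1E')$ in the regular representation of $\mathscr A$. Taking $f=w_1Q'$ gives $Q'/E'$. As $f$ runs over the monomials, these functions are coordinates on the affine variety $\{w_1E'\ne0\}$, so they generate $\mathscr A$. Start from the identity matrix and repeatedly multiply by the generators, keeping only linearly independent products. This yields a basis of $\mathscr A$ in which each element is a product of at most $D$ generators.

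For Step~3, we use Hermite's theorem~\cite[Chapter 4]{BPR06}. It states that for $\varphi\in\mathscr A$, the signature of the bilinear form $(f,g)\mapsto\tr(\varphi fg)$ is the sum of the signs of $\varphi$ at the distinct real points of $Z$. Thus $\lambda<a$ for a rational $a$ if and only if $\varphi=a-Q'/E'$ and $\varphi=1$ give the same signature. This test drives the bisection on $[-1,\|\TT\|^2+1]$. The estimate of $\|\TT\|_\sigma^2$ has error at most $\epsilon^2/2$, so the output has error at most $\epsilon/\sqrt2+\epsilon/4<\epsilon$.

By~\eqref{eq:size}, all matrices have size $\mu^{O(1)}$. They are obtained from the data by a bounded number of stages of rational linear algebra and by products of $O(D)$ matrices. Their bit lengths and the total running time are therefore polynomial in $\mu$, $L$ and $\log\frac1\epsilon$.

Finally, both norms are within a factor $\sqrt N$ of the Euclidean norm. For such norms, computing the dual norm reduces in polynomial time to computing the norm itself on the same space~\cite{FL16}. This gives the assertion for the nuclear norm.
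\end{proof}

\section{Complexity lower bounds}\label{sec:lower}

An instance of \emph{exact satisfiability} with $h$ unknowns is a set of equations $b_i+b_j+b_l=1$ to be solved in $\{0,1\}^h$. ETH asserts that, for some $c>0$, 3SAT with $v$ variables cannot be decided in time $O(2^{cv})$. An arbitrary set of formats may be very sparse or even undecidable. To cover such sets, we use the \emph{nonuniform ETH} in the following form: for some $c>0$ and all large $v$, 3SAT with $v$ variables requires Boolean circuits of size $2^{cv}$. By the sparsification lemma~\cite{IPZ01} and the usual local replacement of clauses~\cite{S78}, each hypothesis implies the same statement for exact satisfiability, with $h$ in place of $v$ and a different constant.

\subsection{Storing bits in multilinear equations}

Consider $k\ge2$ blocks of scalar variables, of sizes $r_1\ge\dots\ge r_k\ge1$. A polynomial is \emph{multiaffine} if it has degree at most one in each block. Such polynomials form a space of dimension $P=\prod_j(r_j+1)$. Let
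$$
\Delta=\frac{(r_1+\dots+r_k)!}{r_1!\cdots r_k!},
$$
which is the multihomogeneous B\'ezout bound on the number of isolated solutions of a multiaffine system. The next lemma shows that a fixed power of this bound can be attained in a robust way, with solutions labelled by bits that are themselves multiaffine.

\begin{lemma}\label{thm:bits}
In time $P^{O(1)}$ one can construct an integer $h=\Omega(\log\Delta)$, a rational $\tau$ with $P^{-O(1)}\le\tau\le\frac14$, and multiaffine polynomials $f_1,\dots,f_e,\beta_1,\dots,\beta_h$ with rational coefficients of magnitude $P^{O(1)}$, such that the following hold.
\begin{enumerate}
\item[(i)] Every vector in $\{0,1\}^h$ is the value of $(\beta_1,\dots,\beta_h)$ at a common zero of $f_1,\dots,f_e$ whose coordinates lie in $[0,1]$.
\item[(ii)] At every complex point where all $|f_j|\le\tau$, each $\beta_i$ is within $\frac16$ of $0$ or $1$.
\end{enumerate}
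All implied constants are absolute.
\end{lemma}
\begin{proof}
We describe two gadgets with properties (i) and (ii). Gadgets on disjoint sets of variables can be combined by taking the least of their values of $\tau$, and their numbers of bits add.

\emph{The selection gadget.} Let $q\ge2$ be a power of two. Take variables $y_1,\dots,y_{q-1}$ from one block and a variable $\xi$ from another, and put $y_q=1-y_1-\dots-y_{q-1}$. The polynomials are
$$
f_j=(\xi-j/q)\,y_j\qquad(1\le j\le q).
$$
For each of the $\log q$ binary digits, let $\beta$ be the sum of the $y_j$ for which that digit of $j-1$ is one. For (i), take $\xi=j/q$, $y_j=1$ and all other $y_i=0$. For (ii), take $\tau=1/(12q^2)$. Some $|y_j|$ is at least $1/q$, so $|\xi-j/q|\le q\tau\le1/(2q)$. Then $|y_i|\le2q\tau$ for all $i\ne j$. Each $\beta$ is therefore within $2q^2\tau=\frac16$ of the corresponding digit of $j-1$.

\emph{The permutation gadget.} Let $q=p^2$ with $p$ prime. Take variables $\xi_1,\dots,\xi_q$ from $q$ different blocks, put $a_j=j/q$, and define
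\begin{equation}\label{eq:perm}
f_j=\prod_{i=1}^q(\xi_i-a_j),\qquad
\chi_{ij}=\frac{\prod_{i'\ne i}(\xi_{i'}-a_j)}{\prod_{j'\ne j}(a_{j'}-a_j)}\qquad(1\le i,j\le q).
\end{equation}
The common zeros of the $f_j$ are the \emph{permutation points} $\xi_i=a_{\pi(i)}$, where $\pi$ is a permutation. At such a point, $\chi_{ij}$ is one if $\pi(i)=j$ and zero otherwise.

Identify the indices $j$ with the points of the affine plane $\mathbb Z_p^2$. Assign a slope $g_i\in\mathbb Z_p$ to $p\lceil p/2\rceil$ of the indices $i$, using each slope $\lceil p/2\rceil$ times. If $\pi(i)=(x,y)$, call $y-g_ix\in\{0,\dots,p-1\}$ the symbol of $i$. Each of the lowest $\lfloor\log p\rfloor$ binary digits of this symbol is a sum of some of $\chi_{i1},\dots,\chi_{iq}$. These sums are the polynomials $\beta$, and there are at least $\frac q8\log q$ of them.

To prove (i), prescribe all symbols. This requires each $\pi(i)$ to lie on a given line of slope $g_i$. Suppose that a set of indices asks for $u$ distinct lines, and let $u'=\min\{u,p\}$. The set has at most $u'(p+1)/2$ members. Two lines share at most one point, so the lines cover at least $u'p-\binom{u'}2\ge u'(p+1)/2$ points. By Hall's theorem the values $\pi(i)$ can be chosen distinct, and they extend to a permutation.

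To prove (ii), put $\zeta=q^{-q-1}/6$ and $\tau=\zeta^q$. If all $|f_j|\le\tau$, then every $a_j$ has some $\xi_i$ within distance $\zeta$. Different $a_j$ need different $\xi_i$, so the point is within $\zeta$ of a permutation point in each coordinate. All factors in the numerator of $\chi_{ij}$ have modulus at most one, and its denominator has modulus at least $q^{1-q}$. Thus $\chi_{ij}$ is within $q^q\zeta$ of its value at that permutation point, and each $\beta$ is within $q^{q+1}\zeta=\frac16$ of its value there.

\emph{Counting the bits.} Put $r=r_2+\dots+r_k$ and $A=\sum_jr_j\log j$, so that $A\ge r$. Since $\sum_{j\ge2}j^{-2}<1$, the multinomial theorem gives $r!/(r_2!\cdots r_k!)\le\prod_jj^{2r_j}=2^{2A}$. Therefore
\begin{equation}\label{eq:split}
\log\Delta\le2A+\log\phi(r_1,r).
\end{equation}

We first store $\Omega(A)$ bits. Let the $t$th column consist of the $t$th variable of every block that has one. If $c_t$ is its size, then $\sum_t\log c_t!=A$. In a column of size $c\ge64$, let $p$ be the largest prime not exceeding $c^{1/6}$, and place $\lfloor c/q\rfloor$ permutation gadgets. Bertrand's postulate gives $q\ge2p>c^{1/6}$, so they store at least $\frac1{96}c\log c$ bits. As $q^3\le c\le k\le\log P$, their coefficients and $1/\tau$ are at most $2^{O(q^3)}=P^{O(1)}$. In a column with $2\le c<64$, place one selection gadget with $q=2$. Every column now stores at least $\frac1{384}\log c!$ bits, and the total is at least $A/384$.

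If $r_1\le r$, then $\log\phi(r_1,r)\le2r\le2A$, and~\eqref{eq:split} finishes the proof. If $r_1>r$, we have a second option. Use each of the $r$ variables outside the first block as the variable $\xi$ of a selection gadget, and share the first block equally among these gadgets. Here $q\le r_1+1\le P$, and the number of bits is
$$
r\left\lfloor\log\left(1+\frac{r_1}r\right)\right\rfloor\ge\frac r5\log\left(\mathrm e\left(1+\frac{r_1}r\right)\right)\ge\frac15\log\phi(r_1,r).
$$
By~\eqref{eq:split}, the better of the two options stores $\Omega(\log\Delta)$ bits.
\end{proof}

\subsection{Reduction to the spectral norm}

A $P\times P$ matrix becomes a tensor when its row index is split into $k$ modes of dimensions $r_j+1$. Its column index may be split in the same way, or kept as one mode of dimension $P$.

\begin{lemma}\label{thm:matrix}
Let $h$ be as in Lemma~\ref{thm:bits}. From an instance of exact satisfiability with at most $h$ unknowns, one can construct in time $P^{O(1)}$ a rational $P\times P$ matrix $H$ and a rational $\gamma\ge P^{-O(1)}$ with the following property. In both views of $H$ as a tensor, and over both fields, its spectral norm is at least $1+\gamma$ if the instance is solvable, and at most $1+\gamma/2$ otherwise.
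\end{lemma}
\begin{proof}
For every equation of the instance, append $\beta_i+\beta_j+\beta_l-1$ to the list $f_1,\dots,f_e$. If the instance is solvable, the extended list has a common zero with coordinates in $[0,1]$. Conversely, suppose that all its members have modulus at most $\tau$ at some complex point. Rounding the $\beta_i$ gives bits with $|b_i+b_j+b_l-1|\le\frac14+\frac36<1$, so the instance is solvable.

Prefix a coordinate $1$ to each block of variables to obtain vectors $\bu_1,\dots,\bu_k$, and let $\bu=\bu_1\otimes\dots\otimes\bu_k$. Write $f_j=\bff_j^\T\bu$ and $1=\bff_0^\T\bu$, and define
$$
W=\sum_{j\ge1}\bff_j\bff_j^\T-\tau^2\bff_0\bff_0^\T,\qquad\mbox{so that}\qquad \bu^*W\bu=\sum_{j\ge1}|f_j|^2-\tau^2.
$$
If the instance is unsolvable, then $\bu^*W\bu\ge0$. By scaling and continuity, this holds for every complex product vector. If the instance is solvable, a common zero gives a real $\bu$ with $\bu^\T W\bu=-\tau^2$ and $\|\bu\|^2\le P$.

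The number $\Lambda=1+\sum_{j\ge1}\|\bff_j\|^2$ bounds the operator norm of $W$. Put
$$
\eta=\frac{\tau^2}{P\Lambda^2},\qquad\gamma=\eta^2\Lambda^2=\frac{\eta\tau^2}P,\qquad H=I-\eta W.
$$
In the solvable case, $\bu^\T H\bu/\|\bu\|^2\ge1+\gamma$. In the unsolvable case, for any unit product vector $\bu$ and any unit vector $\bv$,
$$
|\bu^\T H\bv|^2\le\|H\bu\|^2=1-2\eta\,\bu^*W\bu+\eta^2\|W\bu\|^2\le1+\gamma\le(1+\gamma/2)^2.\qedhere
$$
\end{proof}

It remains to fit $H$ into a prescribed format. With $\phi_i$ from~\eqref{eq:factor}, let $\mu'=\phi_1\cdots\phi_{d-3}$ and $\kappa=\lfloor n_d^{1/3}\rfloor$, and define
$$
\rho=\rho(\bn):=\begin{cases}\log\mu&\mbox{if }n_d\ge n_{d-2}^3,\\ \log\mu'+\kappa-1&\mbox{otherwise.}\end{cases}
$$

\begin{proposition}\label{thm:reduction}
There is an absolute constant $c_1>0$ with the following property. For every format $\bn$, exact satisfiability with at most $c_1\rho(\bn)$ unknowns reduces in time $N^{O(1)}$ to approximating the spectral norm of one tensor of format $\bn$ within a relative error $N^{-O(1)}$.
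\end{proposition}
\begin{proof}
Padding a mode with zeros does not change the spectral norm, and neither does adding a mode by an outer product with a coordinate vector. We give two placements of $H$, both with $P\le N$.

For the first placement, let $d\ge4$ and take the block sizes $m_{d-1},m_{d-3},m_{d-5},\dots$. Split the row index of $H$ over the modes $d-1,d-3,\dots$ and its column index over the modes $d,d-2,\dots$. Then $\Delta$ is the product of the numbers
$$
\psi_i=\phi(m_{i+2}+m_{i+4}+\dots+m_{d-1},\,m_i),\qquad i=d-3,d-5,\dots.
$$
Since the $m_i$ are nondecreasing,~\eqref{eq:phi} gives $\phi_i\le\psi_i^2$, and also $\phi_{i-1}\le\psi_i^3$ if $i>1$. Hence $\log\Delta\ge\frac15\log\mu'$.

For the second placement, let $\kappa\ge2$ and take two blocks. Split the row index over the modes $d-1$ and $d-2$, and put the whole column index in mode $d$. If $n_{d-2}>\kappa$, take $r_1=r_2=\kappa-1$, which gives $\log\Delta\ge\kappa-1$. If $n_{d-2}\le\kappa$, that is, if $n_d\ge n_{d-2}^3$, take $r_2=m_{d-2}$ and $r_1=\min\{m_{d-1},\kappa^2-1\}$. Then either $\Delta=\phi_{d-2}$, or by~\eqref{eq:phi}
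$$
\Delta=\phi(\kappa^2-1,m_{d-2})\ge(\kappa+1)^{m_{d-2}}\ge n_d^{m_{d-2}/3}\ge\phi_{d-2}^{1/3}.
$$
In all cases $P\le\kappa^3\le n_d$, as required.

The first placement is not needed when $d=3$, since then $\mu'=1$. The second is not needed when $\kappa=1$. As $\mu=\mu'\phi_{d-2}$, whenever $\rho>0$ the better placement has $\log\Delta\ge\rho/8$. Now apply Lemma~\ref{thm:matrix}.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume the nonuniform ETH. There is a constant $c>0$ with the following property. Suppose that an algorithm approximates the spectral norm or the nuclear norm within a relative error $\epsilon$ on a set $\FF$ of formats in time $g(\bn)(L/\epsilon)^a$, where $g\ge1$ and $a\ge1$ is a constant. Then
$$
g(\bn)\ge2^{c\rho(\bn)}N^{-O(a)}
$$
for all but finitely many $\bn\in\FF$.
\end{theorem}
\begin{proof}
For the spectral norm, hardwire $\bn$ into the reduction of Proposition~\ref{thm:reduction}. This gives a circuit of size $(g(\bn)N^a)^{O(1)}$ for exact satisfiability with $\lfloor c_1\rho\rfloor$ unknowns. The bound follows when $\rho$ exceeds a constant. Otherwise it is trivial for large $N$.

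For the nuclear norm we use a theorem of Liu~\cite[Chapter 2]{L07}; see also~\cite{G10}. It concerns a convex body in $\R^n$ that lies between concentric balls of radii $n^{-O(1)}$ and $n^{O(1)}$. The maximum of a linear function of unit norm over such a body can be found within $\epsilon$ in time $(n/\epsilon)^{O(1)}$, using membership tests of accuracy $(\epsilon/n)^{O(1)}$. The unit ball of the nuclear norm lies between the Euclidean balls of radii $N^{-1/2}$ and $1$, and its support function is the spectral norm. This case therefore reduces to the previous one, with $a$ replaced by $O(a)$.
\end{proof}

\subsection{The phase transition}

We can now identify the tractable sets of formats.

\begin{theorem}\label{thm:dichotomy}
Assume the nonuniform ETH. For any set $\FF$ of formats, and for either the spectral norm or the nuclear norm, the following are equivalent.
\begin{enumerate}
\item[(i)] The norm can be computed in polynomial time on $\FF$.
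\item[(ii)] The norm has an FPTAS on $\FF$.
\item[(iii)] $\mu(\bn)$ is bounded by a polynomial in $N$ on $\FF$.
\item[(iv)] The number $\sv(\bn)$ of singular vector tuples is bounded by a polynomial in $N$ on $\FF$.
\end{enumerate}
\end{theorem}
\begin{proof}
Conditions (iii) and (iv) are equivalent by Proposition~\ref{thm:sv}, and (iii) implies (i) by Theorem~\ref{thm:upper}. A nonzero input has norm at least $2^{-L}$, so (i) implies (ii).

Suppose that (iii) fails, and take a sequence in $\FF$ with $\log\mu/\log N\to\infty$. Then $N\to\infty$. By Theorem~\ref{thm:lower}, it suffices to show that $\rho/\log N\to\infty$. This is clear along the formats with $n_d\ge n_{d-2}^3$. For the others, fix an integer $C\ge2$. From $\log n_i\le m_i$ and~\eqref{eq:factor} we obtain
\begin{equation}\label{eq:tail}
\sum_{i\le d-2^C}\log n_i\le\frac1C\log\mu'.
\end{equation}
At most $2^C$ modes are missing from this sum, and each has dimension less than $(\kappa+1)^3\le(\rho+2)^3$. Therefore
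$$
\log N\le\rho/C+3\cdot2^C\log(\rho+2).
$$
This forces $\rho\to\infty$. Since $C$ is arbitrary, it also gives $\log N=o(\rho)$.
\end{proof}

If $n_d>n_1\cdots n_{d-1}$, an isometric change of basis in the last mode makes some slices zero, so part of the input is padding. Such formats can be tractable with unbounded order. An example is $2\times\dots\times2\times d!$ of order $d$. Without padding, we recover the criterion proposed in~\cite{HJL22}.

\begin{corollary}\label{thm:criterion}
Assume the nonuniform ETH, and suppose that $n_d\le n_1\cdots n_{d-1}$ throughout $\FF$. Then either norm can be computed in polynomial time on $\FF$ if and only if $n_1\cdots n_{d-2}$ is bounded on $\FF$.
\end{corollary}
\begin{proof}
The product is bounded if and only if $s$ is bounded. By~\eqref{eq:phi} and~\eqref{eq:factor}, $\mu\le(M+1)^s\le N^s$, which proves one direction. Now let $s\to\infty$, so that $\mu\to\infty$. For each fixed $j$, eventually $\mu\ge\phi(m_{d-1},j)\ge n_{d-1}^j/j!$. Hence $\log n_{d-1}=o(\log\mu)$. By~\eqref{eq:tail}, for every $C\ge2$,
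$$
\tfrac12\log N\le\sum_{i<d}\log n_i\le\frac1C\log\mu+2^C\log n_{d-1}.
$$
Thus $\log N=o(\log\mu)$, and Theorem~\ref{thm:dichotomy} applies.
\end{proof}

Beyond the transition, Theorems~\ref{thm:upper} and~\ref{thm:lower} match whenever $\rho=\Omega(\log\mu)$. This holds by definition if $n_d\ge n_{d-2}^3$. It also holds if $m_{d-2}\le C(m_1+\dots+m_{d-3})$ for a fixed integer $C$, since~\eqref{eq:phi} then gives $\phi_{d-2}\le(\mu')^C$. For example, the complexity is $d^{\Theta(nd)}$ for $n\times\dots\times n$ tensors of order $d\ge4$. For the formats $\ell_1\times\dots\times\ell_{d-2}\times n\times n$ of~\cite{HJL22}, with the $\ell_i$ fixed, it is $n^{\Theta(\ell_1+\dots+\ell_{d-2})}$. The binary case deserves a separate statement, and it needs only the ordinary hypothesis.

\begin{corollary}\label{thm:binary}
Both norms of a $2\times\dots\times2$ tensor can be computed within an error $\epsilon$ in time $N^{O(\log\log N)}(L+\log\frac1\epsilon)^{O(1)}$. Under ETH, neither can be approximated within a relative error $\epsilon$ in time $N^{o(\log\log N)}(L/\epsilon)^{O(1)}$.
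\end{corollary}
\begin{proof}
Here $N=2^d$ and $\mu=(d-1)!$, and $\rho=\Theta(d\log d)$ for $d\ge4$. The first assertion is Theorem~\ref{thm:upper}. Given an instance with $h$ unknowns, take the least $d$ with $c_1\rho\ge h$, so that $d\log d=O(h)$. Apply Proposition~\ref{thm:reduction}, followed by Liu's theorem in the case of the nuclear norm. An algorithm as in the second assertion would solve the instance in time $2^{o(d\log d)}=2^{o(h)}$.
\end{proof}

In particular, computing these norms for binary tensors is not NP-hard unless every problem in NP can be solved in time $L^{O(\log\log L)}$.

\section{Approximation for tensors with many short modes}\label{sec:approx}

The instances above require inverse polynomial accuracy. We now show that for $n\times\dots\times n$ tensors with $n$ fixed and $d$ growing, even very coarse estimates of the spectral norm need superpolynomial time. A \emph{factor $R$ approximation} is a number between $\|\TT\|_\sigma/R$ and $\|\TT\|_\sigma$.

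Sphere covering, as in~\cite{HJL22,HHJL23}, achieves the factor $N^\delta$ in polynomial time for every fixed $\delta>0$. Indeed, fix a finite set $\mathbb S$ of rational unit vectors in $\K^n$ such that every unit vector has an inner product of modulus at least $n^{-\delta}$ with some member of $\mathbb S$. Start from an optimal tuple and replace its vectors by members of $\mathbb S$, one at a time. By linearity, each replacement can be made with a loss of at most a factor $n^\delta$. So it suffices to examine the $|\mathbb S|^d$ tuples from $\mathbb S$, and this number is polynomial in $N=n^d$.

The gap exponential time hypothesis (Gap-ETH)~\cite{D16,MR17} concerns 3SAT formulas with $v$ variables and $O(v)$ clauses. It asserts that time $2^{\Omega(v)}$ is needed to distinguish satisfiable formulas from those in which every assignment violates a certain constant fraction of the clauses. Degree reduction~\cite{PY91} and local replacement of clauses then give constants $c,\eta,B>0$ with the following property. Among instances of exact satisfiability with $h$ unknowns, each occurring in at most $B$ equations, time $O(2^{ch})$ does not suffice to distinguish solvable instances from those in which every assignment violates at least $\eta h$ equations.

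\begin{theorem}\label{thm:gap}
Assume Gap-ETH and fix $n\ge2$. For every $a\ge1$ there is $\delta>0$ such that no algorithm with running time $O(L^a)$ gives a factor $N^\delta$ approximation of the spectral norm of $n\times\dots\times n$ tensors of all orders. In particular, no polynomial-time algorithm achieves a factor $N^{o(1)}$.
\end{theorem}
\begin{proof}
Fix a large prime $p$, and let $q=p^2$. A permutation gadget stores $b$ bits, where $\frac q8\log q\le b\le q\log q$. Store the $h$ unknowns in $g=\lceil h/b\rceil$ gadgets. Give each of the $k=gq$ variables its own block, and homogenize it to a nonzero vector in $\K^2$. Such a vector annihilates at most one of the $q$ homogenized linear forms $\xi-a_j$. Hence the homogenized equations $f_j=0$ in~\eqref{eq:perm} have no projective solutions other than the permutation points.

An equation $e$ of the instance touches at most three gadgets. Consider the tensor product of the spaces $\K^2$ of these gadgets. Let $\Pi_e$ be the orthogonal projector onto the common kernel of the homogenized equation $e$ and of the maps $f_j\otimes I$ belonging to these gadgets. It is a rational matrix. It fixes a nonzero product vector exactly when each gadget is at a permutation point and the stored bits satisfy $e$.

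Given a unit product vector $\bu=\bu_1\otimes\dots\otimes\bu_k$, round each gadget to a nearest permutation point in its product of projective lines. This defines an assignment. Let $\bu_e$ be the factor of $\bu$ on which $\Pi_e$ acts. The set of $\bu_e$ for which some such rounding violates $e$ is compact and contains no vector fixed by $\Pi_e$. For fixed $p$ there are only finitely many types of $\Pi_e$. So there is $\gamma=\gamma(p)>0$ such that
$$
\bu_e^*\Pi_e\bu_e\le1-\gamma\qquad\mbox{for every violated equation }e.
$$

Now let each gadget independently choose one of the at most $Bb$ equations that touch it, if there are any, uniformly at random. Call an equation active if all its gadgets choose it. Active equations touch disjoint gadgets. Let $H$ be the expectation of the tensor product of their projectors, with the identity on the remaining gadgets. This is a positive semidefinite $2^k\times2^k$ matrix with $H\preceq I$. View it as a tensor of order $d=2k$ and pad all modes to dimension $n$. By the Cauchy--Schwarz inequality, its spectral norm is the maximum over unit product vectors of
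$$
\bu^*H\bu=\mathbb E\prod_{e\ \mathrm{active}}\bu_e^*\Pi_e\bu_e.
$$

If the instance is solvable, this maximum is one. In the other case, the assignment obtained from $\bu$ violates at least $\eta h$ equations. Greedily choose at least $\eta h/(3Bb)$ of them that touch pairwise disjoint gadgets. They are active independently, each with probability at least $(Bb)^{-3}$. For large $h$ we therefore have
$$
\bu^*H\bu\le\left(1-\gamma(Bb)^{-3}\right)^{\eta h/(3Bb)}\le N^{-2\delta}
$$
with some $\delta>0$ independent of $h$, because
$$
\log N=2gq\log n\le\left(\frac{16h}{\log q}+2q\right)\log n.
$$
A factor $N^\delta$ approximation thus separates the two cases.

The expectation has at most $(Bb)^g=2^{O(k)}$ terms. So for large $h$, constructing $H$ and running the algorithm takes time $N^{O(a)}$, where the constant in the exponent does not depend on $p$. If $p$ is large enough, this is less than $2^{ch}$, contradicting Gap-ETH.
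\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Under the nonuniform ETH, the spectral norm and the nuclear norm are tractable exactly when a generic tensor has polynomially many singular vector tuples. Relaxing high accuracy to an FPTAS does not move this boundary, although it matters greatly in practice. Algorithm~\ref{alg:main} is intended as a complexity bound, and we have not tried to reduce its exponent.

Our bounds do not determine the complexity of every intractable format. For $n\times n\times n$ tensors, the second placement in Proposition~\ref{thm:reduction} with $r_1=r_2=\lfloor\sqrt n\rfloor-1$ gives $2^{\Omega(\sqrt n)}$, the order already obtained in~\cite{SWZ19}, while the upper bound is $2^{O(n)}$. The loss arises because one mode must hold the outer product of the other two. Closing this gap is the main obstacle to a lower bound $\mu^{\Omega(1)}$ in all formats.

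Two questions on approximation also remain. For binary tensors, we do not know whether a constant factor requires the full time $N^{\Omega(\log\log N)}$. We also do not know whether Theorem~\ref{thm:gap} holds for the nuclear norm, since the duality argument used here needs a small relative error.

\end{document}
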